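# Optimism and Delay with a Moving Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

Flaspohler et al. (2021) showed that follow the regularized leader, run with hints and delayed feedback, pays only a Huber penalty for its hinting errors. The existing proof applies an optimistic regret theorem to an auxiliary learner and transfers the result through a stability lemma. We give a direct proof that needs none of these three ingredients. It is an induction on time in which the comparator is moved part of the way toward the current play. The hypotheses and constants are unchanged, and the bounded-domain term comes out of the same inequality. We also recover the guarantees for the self-tuned algorithms DUB and AdaHedgeD, halving the additive delay term of the latter.

## 1. Introduction

In online convex optimization, a learner picks plays $w_1,\dots,w_T$ from a convex set $W\subseteq\mathbb R^d$ and is charged by convex losses $\ell_1,\dots,\ell_T$. Its performance against a comparator $u\in W$ is measured by
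$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
Under a *delay* of $D$ rounds, the learner must choose $w_t$ without having seen $\ell_{t-D},\dots,\ell_t$. An *optimistic* learner fills this gap with a guess, called a hint.

Flaspohler et al. (2021) analyze follow the regularized leader (FTRL) in this setting. We take their Thm. 10, the general bound for optimistic delayed adaptive FTRL, as their main theorem. It contains their Thms. 3 and 5, and its analysis underlies their guarantees for DORM, DUB, and AdaHedgeD. Its distinctive feature is a penalty that is quadratic for small hinting errors and only linear for large ones. This linear growth yields the optimal $\sqrt{(D+1)T}$ rate when the hints are poor.

This note provides:

1. A short, self-contained proof of that theorem at full strength (Thm. 1, proved in App. A).
2. A common derivation of the DUB and AdaHedgeD bounds, with an improved constant for AdaHedgeD (Thm. 2, proved in App. B).

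No earlier result is used without proof. App. C treats variable delays. App. D records the companion bound for mirror descent, for which we claim no new idea.

**Notation.** We write $g_{a:b}\triangleq\sum_{s=a}^b g_s$, and likewise for other sequences. Empty sums and summands with index $s\le0$ are zero. We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and set $\operatorname{diam}(W)\triangleq\sup_{u,w\in W}\|u-w\|$ and $(z)_+\triangleq\max(z,0)$. For $x,y\ge0$,
$$\operatorname{huber}(x,y)\triangleq\tfrac12x^2-\tfrac12(x-y)_+^2 .$$
In regret bounds, $b/0\triangleq\infty$ and $\infty\cdot0\triangleq0$.

## 2. Preliminaries: Optimistic FTRL under Delay

A function $f:W\to\mathbb R$ is *$\mu$-strongly convex*, for $\mu\ge0$, if for all $u,w\in W$ and $c\in[0,1]$,
$$f\big((1-c)u+cw\big)\le(1-c)f(u)+cf(w)-\tfrac\mu2c(1-c)\|w-u\|^2. \tag{1}$$
The subgradient definition in Flaspohler et al. (2021) implies (1): apply it at $(1-c)u+cw$ toward each endpoint and average. If $w$ minimizes $f$ over $W$, the left side of (1) is at least $f(w)$. Subtracting $cf(w)$, dividing by $1-c$, and letting $c\uparrow1$ gives the familiar inequality
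$$f(w)\le f(u)-\tfrac\mu2\|w-u\|^2 . \tag{2}$$

Let $\psi$ be $1$-strongly convex on $W$, and let $g_t\in\partial\ell_t(w_t)$. Given hints $h_t\in\mathbb R^d$ and weights $\lambda_t\ge0$, *optimistic delayed adaptive FTRL* plays
$$w_t\in\operatorname*{argmin}_{w\in W}\ \langle g_{1:t-D-1}+h_t,w\rangle+\lambda_t\psi(w). \tag{ODAFTRL}$$
Set $\lambda_0\triangleq0$, and define the regularized cumulative loss and the hinting error by
$$L_t(w)\triangleq\langle g_{1:t},w\rangle+\lambda_t\psi(w),\qquad e_t\triangleq g_{t-D:t}-h_t .$$
Then $L_t$ is $\lambda_t$-strongly convex, and $w_t$ minimizes $L_t-\langle e_t,\cdot\rangle$. The delay thus enters only through $e_t$, which is the delay-as-optimism observation of Flaspohler et al. (2021).

## 3. Regret with Optimism and Delay

### 3.1 Moving the Comparator

An inductive regret proof bounds the regret against $u$ at time $t$ by the regret against some $v$ at time $t-1$, plus a cost for round $t$. Since the inductive hypothesis covers every comparator, we are free to choose $v$. Our proof rests on one choice:

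> *Take the previous comparator on the segment between the current comparator and the current play.*

With $v=(1-c)u+cw_t$ and $r=\|w_t-u\|$, inequalities (1) and (2) bound the cost of round $t$ by
$$\big((1-c)\|g_t\|_*+c\|e_t\|_*\big)\,r-\tfrac{\lambda_t}2c(2-c)\,r^2 .$$
The endpoints $c\in\{0,1\}$ give a bound in terms of the diameter. The Huber penalty comes from
$$c_t\triangleq\min\big(1,\|g_t\|_*/\|e_t\|_*\big),\qquad\text{with }c_t\triangleq1\text{ if }e_t=0 .$$

### 3.2 The Regret Bound

These choices yield Thm. 10 of Flaspohler et al. (2021), which we prove in App. A.

**Theorem 1 (ODAFTRL regret).** *Suppose that $\psi\ge0$ and $\lambda_1\le\dots\le\lambda_T$. For every $u\in W$, ODAFTRL guarantees*
$$\mathrm{Regret}_T(u)\le\lambda_T\psi(u)+\sum_{t=1}^T\min\Big(\frac{b_t}{\lambda_t},\,a_t\Big),$$
*where*
$$b_t\triangleq\operatorname{huber}\big(\|e_t\|_*,\|g_t\|_*\big),\qquad a_t\triangleq\operatorname{diam}(W)\min\big(\|e_t\|_*,\|g_t\|_*\big).$$

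A constant $\lambda_t$ gives their Thm. 5, and setting $D=0$ as well gives their Thm. 3. The norm is arbitrary, $W$ may be unbounded, $\psi$ need not be differentiable, and $\lambda_t$ may vanish.

The proof gives slightly more. It bounds two inner products with $w_t-u$ separately. Adding them first shows that $b_t$ in Thm. 1 may be lowered to
$$\inf_{0<c\le1}\frac{\|(1-c)g_t+ce_t\|_*^2}{2c(2-c)} .$$
For example, let $D=0$ and $h_t=\kappa g_t\ne0$ with $\kappa>1$. The Huber penalty is positive, but the expression above vanishes at $c=1/\kappa$. A hint that overshoots in the right direction therefore adds nothing to the bound.

**Related work.** The closest proofs are the original one (Flaspohler et al., 2021, App. B) and the textbook treatment of Orabona (2019, Sec. 7.12.1), which follows the same route. That route has four steps:

1. Run a second copy of optimistic FTRL with auxiliary hints.
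2. Bound its regret by the standard optimistic FTRL analysis, which is proved separately.
3. Prove a stability lemma to control the drift between the two learners.
4. Optimize the auxiliary hints.

Our proof has no second learner, prior regret theorem, or stability lemma, and it uses no minimizer other than $w_t$. We retain the weight $c_t$ from the original proof. There it interpolates between hints, so the resulting point is defined by a new optimization problem whose solution must be located. Here it interpolates between points, so all distances are known exactly.

Decompositions into an undelayed regret and a drift term appear earlier in Joulani et al. (2016) and remain in use (Ryabchenko et al., 2026). Induction with a changing comparator is the be-the-leader argument (Kalai & Vempala, 2005), adapted to hints by Rakhlin & Sridharan (2013). Testing an inequality on the segment between an iterate and an optimum is a standard device in offline optimization (e.g., Nesterov, 2013). We are not aware of an earlier use of it to prove Thm. 1.

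## 4. Self-tuned Regularization

We next consider the two rules of Flaspohler et al. (2021) for setting $\lambda_t$ from observed feedback. Assume that each $a_t$ is finite, since the bounds below are otherwise vacuous. Fix $\alpha>0$ and let
$$A_n\triangleq\max_{1\le t\le n}a_{t-D:t-1},\qquad B_n\triangleq\sum_{t=1}^n\big(a_t^2+2\alpha b_t\big),$$
with $A_n=B_n=0$ for $n\le0$. In our notation, the rules are
$$\alpha\lambda_t=2A_{t-D-1}+\sqrt{B_{t-D-1}} \tag{DUB}$$
and
$$\alpha\lambda_t=\delta_{1:t-D-1}. \tag{AdaHedgeD}$$
Here
$$\delta_t\triangleq\Big(\min_{v\in\{w_t,\bar w_t,\hat w_t\}}\ \langle g_t,w_t-v\rangle+L_t(v)-L_t(\bar w_t)\Big)_+,$$
where $\bar w_t$ minimizes $L_t$ over $W$ and $\hat w_t$ minimizes $L_t-c_t\langle e_t,\cdot\rangle$ over $W$.

**Theorem 2 (DUB and AdaHedgeD regret).** *Suppose that $\psi\ge0$. For every $u\in W$, ODAFTRL guarantees*
$$\mathrm{Regret}_T(u)\le\Big(\frac{\psi(u)}\alpha+1\Big)\cdot\begin{cases}2A_T+\sqrt{B_T}&\text{under DUB,}\\ A_T+\sqrt{B_T}&\text{under AdaHedgeD.}\end{cases}$$
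*The AdaHedgeD bound also holds if $\hat w_t$ is replaced by $(1-c_t)\bar w_t+c_tw_t$.*

This result, proved in App. B, contains Thms. 11 and 12 of Flaspohler et al. (2021), both of which have $2A_T$. The variant in the last sentence saves one minimization per round.

**Related work.** Tracking the square of a cumulative gap is the AdaHedge technique of de Rooij et al. (2014), which Flaspohler et al. (2021) extend to delays. We subtract $A_T$ before squaring, which removes both their quadratic inequality and the factor of two. The original AdaHedgeD has an auxiliary minimizer $\hat w_t$ built into its definition. For that point alone we reproduce their stability estimate. Thm. 1, DUB, and the variant do not need it.

## 5. Conclusion

The Huber regret bound for FTRL with optimism and delay follows from strong convexity on a single segment in each round. One family of comparators gives the robust penalty, the bounded-domain term, and a refinement that is sensitive to the direction of the hint.

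## A. Proof of Thm. 1: ODAFTRL regret

Let $R_t(u)\triangleq\sum_{s=1}^t\langle g_s,w_s\rangle-L_t(u)$. Then $R_0=0$, and convexity of the losses gives $\mathrm{Regret}_T(u)\le\lambda_T\psi(u)+R_T(u)$. By induction, it suffices to find, for each $t$ and each $u\in W$, a point $v\in W$ with $R_t(u)-R_{t-1}(v)\le\min(b_t/\lambda_t,a_t)$.

Since $\lambda_{t-1}\psi\le\lambda_t\psi$, every $v\in W$ satisfies
$$R_t(u)-R_{t-1}(v)\le\langle g_t,w_t-v\rangle+L_t(v)-L_t(u). \tag{3}$$
Take $v=(1-c)u+cw_t$ with $c\in[0,1]$, and write $x=\|e_t\|_*$, $y=\|g_t\|_*$, and $r=\|w_t-u\|$. Apply (1) to $L_t$, and then (2) to $L_t-\langle e_t,\cdot\rangle$ at its minimizer $w_t$. The right side of (3) is at most
$$
\begin{aligned}
&(1-c)\langle g_t,w_t-u\rangle+c\big(L_t(w_t)-L_t(u)\big)-\tfrac{\lambda_t}2c(1-c)r^2\\
&\quad\le(1-c)\langle g_t,w_t-u\rangle+c\langle e_t,w_t-u\rangle-\tfrac{\lambda_t}2c(2-c)r^2\\
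&\quad\le\big((1-c)y+cx\big)r-\tfrac{\lambda_t}2c(2-c)r^2 .
\end{aligned}\tag{4}
$$

For the better of $c=0$ and $c=1$, this is at most $\min(x,y)\,r\le a_t$.

For $\lambda_t>0$ and $c=c_t$, we have $c=1$ or $y=cx$, so $(1-c)y=c(1-c)x$. The last line of (4) then equals
$$c(2-c)\Big(xr-\frac{\lambda_t}2r^2\Big)\le\frac{c(2-c)x^2}{2\lambda_t}=\frac{x^2-(x-cx)^2}{2\lambda_t}=\frac{b_t}{\lambda_t}, \tag{5}$$
because $x-cx=(x-y)_+$. Choosing the $c$ with the smaller bound completes the proof. ∎

## B. Proof of Thm. 2: DUB and AdaHedgeD regret

Both rules produce non-decreasing $\lambda_t$, and both are handled by the following lemma.

**Lemma 3 (Tuning bound).** *Suppose that $0\le\gamma_t\le a_t$, $\lambda_t\gamma_t\le b_t$, and $\gamma_{1:t-D-1}\le\alpha\lambda_t$ for $1\le t\le n$. Then $\gamma_{1:n}\le A_n+\sqrt{B_n}$.*

*Proof.* Let $P_t\triangleq(\gamma_{1:t}-A_n)_+$, so that $P_0=0$. For $1\le t\le n$, we have $\gamma_{t-D:t-1}\le A_n$ and hence $P_{t-1}\le\gamma_{1:t-D-1}\le\alpha\lambda_t$. Therefore
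$$P_t^2\le(P_{t-1}+\gamma_t)^2\le P_{t-1}^2+2\alpha b_t+a_t^2 .$$
Summing over $t$ gives $P_n^2\le B_n$. ∎

### B.1 DUB

Let $\gamma_t\triangleq\min(b_t/\lambda_t,a_t)$. We show by induction that $\gamma_{1:n}\le A_n+\sqrt{B_n}$, which is trivial for $n\le0$. If it holds for all indices below $n$, the DUB rule gives $\gamma_{1:t-D-1}\le\alpha\lambda_t$ for all $t\le n$. Lem. 3 then gives it for $n$.

Since $\alpha\lambda_T\le2A_T+\sqrt{B_T}$, the regret bound follows from Thm. 1. ∎

### B.2 AdaHedgeD

Substituting $L_t(u)\ge L_t(\bar w_t)$ in (3) gives $\sup_WR_t\le\sup_WR_{t-1}+\delta_t$. Hence
$$\mathrm{Regret}_T(u)\le\lambda_T\psi(u)+\delta_{1:T}\le\Big(\frac{\psi(u)}\alpha+1\Big)\delta_{1:T}.$$
The first inequality holds for any non-decreasing $\lambda_t$, as in Thm. 14 of Flaspohler et al. (2021). To apply Lem. 3 with $\gamma_t=\delta_t$, it remains to check that $\delta_t\le a_t$ and $\lambda_t\delta_t\le b_t$.

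Take $u=\bar w_t$ in (4). The candidates $v=\bar w_t$ and $v=w_t$ correspond to $c=0$ and $c=1$, so $\delta_t\le a_t$. The second condition is trivial if $\lambda_t=0$, so assume $\lambda_t>0$. For the variant, the third candidate corresponds to $c=c_t$, and (5) gives $\lambda_t\delta_t\le b_t$.

For the original $\hat w_t$, we follow Flaspohler et al. (2021). Let $c=c_t$, and let $x,y$ be as in App. A. Apply (2) to the objectives minimized by $w_t$ and $\hat w_t$, testing each at the other point, and add. This gives
$$\lambda_t\|w_t-\hat w_t\|^2\le(1-c)\langle e_t,w_t-\hat w_t\rangle,\qquad\text{so}\qquad\lambda_t\|w_t-\hat w_t\|\le(1-c)x .$$
Applying (2) to the objective of $\hat w_t$, tested at $\bar w_t$, gives
$$L_t(\hat w_t)-L_t(\bar w_t)\le cx\|\hat w_t-\bar w_t\|-\frac{\lambda_t}2\|\hat w_t-\bar w_t\|^2\le\frac{c^2x^2}{2\lambda_t}.$$
Thus $\lambda_t\delta_t\le(1-c)xy+\frac12c^2x^2=\frac12c(2-c)x^2=b_t$. ∎

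## C. Extension to Variable Delays

Let $\operatorname{last}(t)<t$ be non-decreasing, and suppose that $w_t$ is computed from $g_{1:\operatorname{last}(t)}+h_t$. Set $e_t\triangleq g_{\operatorname{last}(t)+1:t}-h_t$. Then $w_t$ still minimizes $L_t-\langle e_t,\cdot\rangle$, so Thm. 1 and its proof are unchanged.

Thm. 2 and its proof also hold after replacing $t-D-1$ by $\operatorname{last}(t)$ and $t-D$ by $\operatorname{last}(t)+1$ throughout. No bound on the delays is required.

## D. The Companion Bound for Mirror Descent

For completeness, we prove Thm. 6 of Flaspohler et al. (2021), whose case $D=0$ is their Thm. 4. The argument is theirs, with the inequalities they cite written out.

Let $\psi$ be differentiable with Bregman divergence $\mathcal B(u,w)\triangleq\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle$. Fix $\lambda>0$ and a starting point $w_0$. Put $h_0\triangleq0$, $h_{T+1}\triangleq g_{T-D+1:T}$, and $m_t\triangleq g_{t-D}+h_{t+1}-h_t$.

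**Theorem 4 (DOOMD regret).** *If $w_{t+1}$ minimizes $\langle m_t,\cdot\rangle+\lambda\mathcal B(\cdot,w_t)$ over $W$ for $0\le t\le T$, then for every $u\in W$,*
$$\mathrm{Regret}_T(u)\le\lambda\mathcal B(u,w_0)+\frac1\lambda\sum_{t=1}^T\operatorname{huber}\big(\|e_t\|_*,\|m_t\|_*\big).$$

*Proof.* First-order optimality of $w_{t+1}$ reads
$$\langle m_t,w_{t+1}-u\rangle\le\lambda\big(\mathcal B(u,w_t)-\mathcal B(u,w_{t+1})-\mathcal B(w_{t+1},w_t)\big). \tag{6}$$
For $t\ge1$, let $r_t\triangleq\|w_t-w_{t+1}\|$. Strong convexity gives $\mathcal B(u,w)\ge\frac12\|u-w\|^2$ on $W$, so (6) with $u=w_t$ yields $\lambda r_t\le\|m_t\|_*$.

The vectors $k_t\triangleq h_t-g_{t-D:t-1}$ satisfy $g_t=e_t+k_t$ and $m_t=e_t+k_{t+1}$, with $e_0=k_{T+1}=0$. Using these identities and then summing (6), we obtain
$$
\begin{aligned}
\sum_{t=1}^T\langle g_t,w_t-u\rangle&=\sum_{t=0}^T\langle m_t,w_{t+1}-u\rangle+\sum_{t=1}^T\langle e_t,w_t-w_{t+1}\rangle\\
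&\le\lambda\mathcal B(u,w_0)+\sum_{t=1}^T\Big(\|e_t\|_*r_t-\frac\lambda2r_t^2\Big).
\end{aligned}
$$
The $t$-th summand equals $\frac1{2\lambda}\big(\|e_t\|_*^2-(\|e_t\|_*-\lambda r_t)^2\big)$. Since $\lambda r_t\le\|m_t\|_*$, it is at most $\frac1\lambda\operatorname{huber}(\|e_t\|_*,\|m_t\|_*)$. ∎
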